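\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{corollary}{Corollary}
\newcommand{\bE}{{\mathbb E}}
\newcommand{\sE}{{\mathsf E}}
\newcommand{\sP}{{\mathsf P}}
\newcommand{\e}{{\rm e}}
\newcommand{\Cum}{{\rm Cum}}
\newcommand{\Var}{{\rm Var}\,}

\begin{document}
\title{Tree-type diagrams assembled from long chains:\\ a sharp threshold for the cumulants of walk counts\footnote{{\bf MSC: 05C80, 05C30, 60B20, 60F05}}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the number of $q$-step walks in the random graph $G(n,c/n)$, where $c\to\infty$ and $c=o(n)$. For fixed $q$, the leading term of its $k$-th cumulant is given by the number $q^k((q-1)k+1)^{k-2}$ of tree-type diagrams. We determine how long the walks may be. Let $k\ge2$ be fixed, let $q=o(n)$, and divide the number of walks by its mean. If the ratio $kq/(2\e c^2\log c)$ stays away from $1$, then the tree-type formula is asymptotically exact if and only if $q^2=o(nc)$ and this ratio is eventually less than $1$. The same two conditions on the total length are sufficient for chains of unequal lengths. We also find the exponential growth rate of joint cumulants of fixed order when the total length tends to infinity and is $o(n)$. For $\sqrt{\log n}\le c\le n^{1/3}/\log n$ and $q=o(n)$, the central limit theorem with the standard normalization has a sharp threshold at $q=\e c^2\log c$.
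\end{abstract}

{\it Key words:} tree-type diagrams, cumulants, long walks, random graphs

\section{Random graphs, long walks and tree-type diagrams}

Let $a_{ij}$, $1\le i<j\le n$, be independent random variables equal to $1$ with probability $p=c/n$ and to $0$ otherwise. They form the adjacency matrix $A$ of the Erd\H os--R\'enyi graph $G(n,p)$, and
$$
Y^{(q)}=\sum_{i,j=1}^n (A^q)_{ij}
$$
counts the $q$-step walks in this graph. All asymptotic statements below refer to the limit
\begin{equation}\label{lim}
n\to\infty,\qquad c\to\infty,\qquad p=c/n\to0 .
\end{equation}
The order $k$ of the cumulants is fixed, while the lengths of the walks may depend on $n$.

Take $k$ labeled chains with $q_1,\dots,q_k\ge1$ ordered edges, and partition the set of all their edges into classes. Edges of one class are regarded as glued together. Form the bipartite multigraph whose vertices are the chains and the classes, with one link for each edge of a chain. The partition is a {\it tree-type diagram} if this multigraph is a tree. Using a Pr\"ufer code, Khorunzhiy \cite[Theorems 1 and 3 and the remarks after them]{K-22} showed that the number of such diagrams is
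\begin{equation}\label{d}
d(q_1,\dots,q_k)=(Q-k+1)^{k-2}\,q_1\cdots q_k,\qquad Q=q_1+\dots+q_k .
\end{equation}
These diagrams were introduced in \cite{K-08}, where it is proved that they give the leading term of the cumulants of $Y^{(q)}$ for fixed $q$ (see also \cite[Theorem 2.1]{K-24}). Since $\bE Y^{(q)}\sim nc^q$ in that case, the result can be written as
\begin{equation}\label{tree}
\Cum_k\left(\frac{Y^{(q)}}{\bE Y^{(q)}}\right)=(1+o(1))\left(\frac{2}{nc}\right)^{k-1}q^k\big((q-1)k+1\big)^{k-2}.
\end{equation}

Formula (\ref{d}) makes the dependence on $q$ explicit, so one can ask how long the chains may be before (\ref{tree}) becomes false. The proofs for fixed $q$ discard finitely many diagrams of smaller order, and they do not apply when $q$ grows. Our main result answers this question.

\begin{theorem}\label{T1}
Assume (\ref{lim}), fix $k\ge2$, and let $q=o(n)$. Denote by $R_n$ the left-hand side of (\ref{tree}) divided by $(2/(nc))^{k-1}d(q,\dots,q)$, and put
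$$
\xi_n=\frac{kq}{2\e\,c^2\log c}.
$$
\begin{itemize}
\item[(a)] If $q^2/(nc)\to0$ and $\limsup\xi_n<1$, then $R_n\to1$.
\item[(b)] If $\liminf\xi_n>1$, then $R_n\ge\e^{\delta q}$ for some $\delta>0$ and all large $n$.
\item[(c)] If $\liminf q^2/(nc)>0$, then $\liminf R_n>1$.
\end{itemize}
In particular, if $\liminf|\xi_n-1|>0$, then (\ref{tree}) holds if and only if $q^2=o(nc)$ and $\xi_n<1$ for all large $n$.
\end{theorem}

{\bf Remark.} The degree $c$ may grow arbitrarily slowly. For $c\le n^{1/3}/\log n$ the second condition of (a) implies the first, and for $c\ge n^{1/3}$ the first implies the second. The normalization by the true mean is essential: with $nc^q$ in its place, the formula already fails when $q$ is of order $c$ (see the Appendix). We do not treat the window $\xi_n\to1$.

\medskip
The constant $2\e$ has a simple explanation. A given vertex has degree about $tc^2$ with probability $\exp\{-(1+o(1))tc^2\log c\}$. There are then about $(tc^2)^{kq/2}$ families of $k$ walks that keep returning to it, against the usual $c^{kq}$. The gain outweighs the cost when $kq>2c^2\log c\cdot t/\log t$, and the minimum of $t/\log t$ over $t>1$ is $\e$. The work lies in showing that nothing else interferes earlier, and in doing so with relative error $o(1)$ in a quantity of order $(q^2/(nc))^{k-1}$.

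We have found no earlier result on the cumulants of $Y^{(q)}$ with growing $q$, but both mechanisms of failure have precedents. Janson \cite{J} showed that fluctuations of the number of edges turn normal limits into log-normal ones for counts of large subgraphs; our condition $q^2=o(nc)$ is of this kind. High moments of a single vertex degree were computed in \cite{K-19}. Basak \cite{Ba} proved, for $\sqrt{\log n/\log\log n}\ll c\le n^{1/2-o(1)}$, that the upper tail of the spectral radius is governed by a star or by a clique, the change taking place near $c=n^{1/3}$. The same two subgraphs give our lower bounds in Section 3. These logarithmic estimates do not yield (\ref{tree}), and we do not use them.

In Section 2 we count walks that use each edge at least twice, and we cut arbitrary walks into such pieces. This technique gives two further results. The first is the exponential growth rate of the cumulants on both sides of the threshold (Section 3). The second is the analog of (\ref{tree}) for chains of unequal lengths (Section 4). There we also complete the proof of Theorem \ref{T1} and deduce a threshold for the central limit theorem.

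\section{Clusters of walks}

From now on $q_1,\dots,q_k\ge1$, $Y_i=Y^{(q_i)}$ and $Q=q_1+\dots+q_k=o(n)$. We put $N=\binom n2$, $\tau=Q^2/(nc)$ and
\begin{equation}\label{lam}
L=\min\Big\{2\log\Big(c+\frac Qc\Big),\ \log\frac1p\Big\},\qquad
\lambda=\sqrt{\frac{Q}{\e L}},\qquad \Lambda=\max\{c,\lambda\}.
\end{equation}
We write $\lambda(Q)$ and $\Lambda(Q)$ when the length has to be indicated. Note that $L\to\infty$, that $\lambda(Q)$ increases with $Q$ for $c\ge3$, and that $\lambda(kq)\sim\sqrt k\,\lambda(q)$.

\subsection{Connected families}

All walks are taken in the complete graph on $\{1,\dots,n\}$. The {\it trace} of a walk is the set of non-oriented edges that it uses. A {\it family} is an ordered tuple of walks. We denote their traces by $H_i$ and the union of the traces by $H$. The family is {\it connected} if the graph on its walks, in which two walks are adjacent when they share an edge, is connected. Let
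$$
Z=\sum p^{|H|},
$$
where the sum runs over connected families with lengths $q_1,\dots,q_k$. Thus $Z$ is the expected number of such families in $G(n,p)$, and $Z=\bE Y_1$ for $k=1$.

\begin{lemma}\label{L1}
The joint cumulant satisfies $\Cum(Y_1,\dots,Y_k)=(1+O(p))Z$, where the implied constant depends only on $k$.
\end{lemma}

\begin{proof}
We expand the cumulant by multilinearity. A family contributes
$$
\sum_\pi(-1)^{|\pi|-1}(|\pi|-1)!\prod_{B\in\pi}p^{|\bigcup_{i\in B}H_i|},
$$
where $\pi$ runs over the partitions of $\{1,\dots,k\}$. If the family is not connected, this vanishes by independence. If it is connected, every partition with more than one block has two blocks that share an edge, and so its term is $O(p^{|H|+1})$.
\end{proof}

\subsection{Counting clusters}

An {\it $r$-cluster} is a connected family of $r$ walks of positive lengths in which every edge of $H$ is traversed at least twice in total. We denote its total length by $m$, and the numbers of vertices and edges of $H$ by $v$ and $l$. Put $D=2l-v+1$. Connectedness and the double covering give
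\begin{equation}\label{elem}
v-1\le l\le D\le 2l\le m,\qquad m\ge l+r-1 .
\end{equation}

Estimates for the number of such walks go back to \cite{FK} and \cite{V}. We need one that loses only a factor $1+\eta$ per step. Its proof combines Hong's bound for the spectral radius \cite{H} with the configuration model \cite{B}, through a choice of weights on the edges.

\begin{lemma}\label{L2}
Let $0<\eta\le1$. The number of $r$-clusters with prescribed lengths $m_1,\dots,m_r$, with vertex set $\{1,\dots,v\}$ and with $l$ edges is at most
$$
v^r\,(30/\eta^2)^{D}\,\big((1+\eta)\sqrt D\,\big)^m .
$$
\end{lemma}

\begin{proof}
Fix a connected graph $H$ on $\{1,\dots,v\}$ with $l$ edges, degrees $d_u$ and adjacency matrix $A_H$. The $u$-th row sum of $A_H^2$ is
$$
\sum_{w\sim u}d_w\le 2l-d_u-(v-1-d_u)=D .
$$
Hence $\|A_H\|\le\sqrt D$. The symmetric matrix $\hat A$ with entries $(A_H)_{uw}/\sqrt{d_ud_w}$ is similar to a stochastic matrix, so $\|\hat A\|=1$. Put $t=\eta\sqrt D$ and $M=A_H+t\hat A$. Then
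$$
\prod_{i=1}^r{\bf 1}^{\top}M^{m_i}{\bf 1}\le v^r\big((1+\eta)\sqrt D\,\big)^m .
$$
The left-hand side is a sum of positive weights over families of walks in $H$. On an edge $\{u,w\}$ we have $M_{uw}\ge\max\{1,t/\sqrt{d_ud_w}\}$. Therefore each cluster whose union of traces is $H$ has weight at least
$$
\prod_{\{u,w\}\in H}\frac{t^2}{d_ud_w}=\frac{t^{2l}}{\prod_ud_u^{d_u}}\ge\frac{t^{2l}}{\e^{2l}\prod_ud_u!}.
$$
So there are at most $v^r((1+\eta)\sqrt D)^m(\e/t)^{2l}\prod_ud_u!$ such clusters.

It remains to sum over $H$. There are at most $4^l$ degree sequences. For each of them, every graph arises from $\prod_ud_u!$ of the $(2l-1)!!\le l^l$ pairings of half-edges. Thus $\sum_H\prod_ud_u!\le(4l)^l$. Finally, $(4\e^2l/t^2)^l\le(30/\eta^2)^D$ because $l\le D$.
\end{proof}

Let $B(r,m)$ be the sum of $p^l$ over all $r$-clusters of total length $m$, and let $C_0=60\e$.

\begin{lemma}\label{L3}
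Fix $0<\delta<1$. For all large $n$ and all $1\le r\le m\le Q$,
$$
B(r,m)\le n\,m^{r+2}\binom mr\rho_m^m,\qquad
\rho_m=\min\big\{C_0\sqrt{c+m},\ \lambda+\delta\Lambda\big\}.
$$
\end{lemma}

\begin{proof}
There are at most $\binom mr$ choices of the lengths and at most $m^2$ choices of $(v,l)$, and $v\le m$. Write $j=v-1$ and $s=l-j$, so that $D=j+2s$ and $j\le m/2$. We have
$$
\binom nvp^l\le \frac{n\,c^jp^s}{j!}\le n\,\e^D(c/D)^jp^s .
$$
By Lemma \ref{L2}, it suffices to show that for each $(v,l)$ the infimum over $0<\eta\le 1$ of
$$
G_\eta=(30\e/\eta^2)^D(1+\eta)^m(c/D)^jp^sD^{m/2}
$$
is at most $\rho_m^m$. Since $D\le m$ and $j\le m/2$,
$$
G_1\le C_0^m\max\{c,D\}^{m/2}.
$$
This proves the first bound. It also proves the second one when $D\le D_0:=(\delta\Lambda/C_0)^2$, because $D_0\ge c$ for large $n$.

Let $D>D_0$ and $\eta=\delta/2$. Then $(c/D)^jp^s\le\max\{c/D_0,\sqrt p\}^D$, so that
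$$
G_\eta\le(1+\eta)^m\e^{-L'D/2}D^{m/2},\qquad
L'=\min\{2\log(\Lambda^2/c),\log(1/p)\}-O(1),
$$
where $L'$ does not depend on $m$, $v$ or $l$. With $y=c+Q/c$ we have
$$
\frac{\Lambda^2}c=\max\Big\{c,\frac{Q}{\e Lc}\Big\}\ge\frac{y}{2\e L}\ge\frac{y}{4\e\log y}.
$$
Hence $L'\ge(1-o(1))L$. The maximum of $\e^{-L'D/2}D^{m/2}$ over $D>0$ equals $(m/(\e L'))^{m/2}$. As $m\le Q$, we get $G_\eta\le((1+\delta)\lambda)^m$ for large $n$.
\end{proof}

Put $f_0=c$ and $f_m=pB(1,m)$ for $m\ge1$; note that $f_1=0$.

\begin{lemma}\label{L4}
Let $\mu=\mu_n\ge c$ satisfy $\limsup\lambda/\mu<1$. Then
\begin{equation}\label{f}
\sum_{m=1}^Q m f_m\mu^{-m-1}=O(1/c),
\end{equation}
and for every fixed $h\ge2$,
\begin{equation}\label{b}
\sum_{r\ge h}\frac{r^kQ^{r-h}}{r!\,n^r}\sum_{m\le Q}B(r,m)\mu^{-m}=O\big((nc)^{1-h}\big).
\end{equation}
If the clusters with $r=h$ and $m=l+h-1$ are omitted, the sum in (\ref{b}) is $o((nc)^{1-h})$.
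\end{lemma}

\begin{proof}
Put $\theta_m=\rho_m/\mu$. If $\delta$ in Lemma \ref{L3} is small enough, then $\theta_m\le\theta$ for a constant $\theta<1$ and large $n$. Also $\theta_m\le C_0\sqrt{2m/c}$. So for each fixed $a$,
\begin{equation}\label{theta}
\theta_m^m=O\big(c^{-a/2}m^{a/2}\theta^m\big)\quad\text{uniformly in } a\le m\le Q .
\end{equation}
Since $f_m\mu^{-m-1}\le m^4\theta_m^m$, the case $a=2$ gives (\ref{f}).

In (\ref{b}) we use $\binom mr\le m^r/r!$ and $\sum_ix^{2i}/(i!)^2\le\e^{2x}$. The terms with $m\ge2h$ add up to at most
$$
n^{1-h}\sum_{m=2h}^Qm^{k+2}\theta_m^m\sum_{r=h}^m\frac{m^{2r}}{(r!)^2}\Big(\frac Qn\Big)^{r-h}
\le n^{1-h}\sum_{m=2h}^Qm^{k+2+2h}\,\theta_m^m\,\e^{2m\sqrt{Q/n}} .
$$
This is $O(n^{1-h}c^{-h})$ by (\ref{theta}) with $a=2h$, because $Q/n\to0$.

The clusters with $m<2h$ fall into a bounded number of classes under relabeling of the vertices. Since $n^vp^l\le nc^l$, a class contributes
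$$
O\big(Q^{r-h}n^{1-r}c^{l-m}\big)=O\Big((nc)^{1-h}\Big(\frac Q{nc}\Big)^{r-h}c^{-(m-l-r+1)}\Big).
$$
By (\ref{elem}) this is $O((nc)^{1-h})$, and it is $o((nc)^{1-h})$ unless $r=h$ and $m=l+h-1$.
\end{proof}

\subsection{Cutting families into pieces}

Consider any family with lengths $q_1,\dots,q_k$. Call a step {\it simple} if its edge is traversed only once by the whole family. Deleting the simple steps cuts the walks into {\it pieces}, some of which may be single vertices. This is a combinatorial form of the expansion of $A$ around its mean used in \cite{FK}. A piece of length $m$ occupies $m+1$ of the $q_i+1$ instants of time of its walk. The number of simple steps is the number of pieces minus $k$.

The pieces of positive length split into connected components with respect to sharing an edge, and each component is a cluster. A piece is {\it free} if it has length zero or is a component by itself. A component with $r\ge2$ pieces, together with the place of each piece (its walk and its starting time), is called a {\it knot}. We have
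\begin{equation}\label{fact}
p^{|H|}=p^{-k}\prod_{\text{free pieces}}p^{1+l}\prod_{\text{knots}}p^{r+l},
\end{equation}
where $l$ is the number of edges of the piece or knot. The total weight of all possible free pieces of length $m$ is $f_m$.

We say that $\mu$ is {\it admissible} if it satisfies the assumptions of Lemma \ref{L4} and
\begin{equation}\label{adm}
\sum_{m=0}^Qf_m\mu^{-m-1}\le1 .
\end{equation}
Consider then the renewal process, possibly defective, that starts at $0$ and makes a jump $m+1$ with probability $f_m\mu^{-m-1}$, $0\le m\le Q$. Let $u_t\le1$ be the probability that it visits $t$. Give a knot $J$ of total length $m$ the weight
$$
x(J)=p^{r+l}\mu^{-m-r}\le n^{-r}p^l\mu^{-m}.
$$
A family is determined by its knots and by the free pieces that fill the gaps left by them. The total weight of the fillings of a gap of $t$ instants is at most $\mu^tu_t\le\mu^t$, and there are $Q+k$ instants in all. So (\ref{fact}) gives, for any collection $\mathcal F$ of sets of knots,
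\begin{equation}\label{master}
\sum_{\text{families whose set of knots is in }\mathcal F}p^{|H|}\ \le\ p^{-k}\mu^{Q+k}\sum_{\mathcal J\in\mathcal F}\ \prod_{J\in\mathcal J}x(J).
\end{equation}

The {\it support} of a knot is the set $S\subset\{1,\dots,k\}$ of walks that contain its pieces. The knot is {\it linking} if $|S|\ge2$. A linking knot is {\it minimal} if $r=|S|$ and $m=l+r-1$. Let $X_S$ be the sum of $x(J)$ over all possible knots with support $S$, and put $q_S=\prod_{i\in S}q_i$. An $r$-cluster can be placed with support $S$ in at most $r^kq_SQ^{r-|S|}$ ways, and each knot is obtained from $r!$ orderings of its pieces. Lemma \ref{L4} with $h=\max\{2,|S|\}$ yields
\begin{equation}\label{X}
X_S=O\big(q_S(nc)^{1-|S|}\big)\quad\text{for }|S|\ge2,\qquad\quad\sum_SX_S=O(\tau).
\end{equation}
For $|S|\ge2$, the non-minimal knots contribute only $o(q_S(nc)^{1-|S|})$ to $X_S$. By (\ref{X}), the sum of $\prod_{J\in\mathcal J}x(J)$ over all sets $\mathcal J$ of knots is at most $\e^{O(\tau)}$.

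The next statement shows that the prefactor in (\ref{master}) is at most $(1+o(1))\prod_i\bE Y_i$ for a suitable $\mu$.

\begin{lemma}\label{L5}
Assume that $\limsup\lambda/c<1$, and let $\mu>0$ be defined by equality in (\ref{adm}). Then $\mu$ is admissible, $\mu\sim c$, and
$$
\bE Y_i\ge(1-o(1))\,p^{-1}\mu^{q_i+1},\qquad 1\le i\le k .
$$
\end{lemma}

\begin{proof}
Since $f_0=c$, we have $\mu\ge c$. So $\mu$ is admissible, and (\ref{f}) gives $c/\mu=1-O(1/c)$. The renewal process jumps over a given point with probability at most the mean jump minus one. Hence $u_t\ge1-O(1/c)$ uniformly in $t$, again by (\ref{f}).

Let $q=q_i$. For each jump $m+1$ of the process, draw independently a free piece of length $m$ with probability proportional to $p^{1+l}$. On the event that the process visits $q+1$, join the pieces drawn so far by connecting steps into a sequence of $q+1$ vertices. Call the outcome {\it good} if no connecting step is a loop, and if two steps have the same edge only when they lie inside the same piece. A good outcome is a walk whose decomposition consists of exactly the pieces drawn. Different good outcomes thus give different walks. By (\ref{fact}), the probability of a good outcome is $p\mu^{-q-1}p^{|H|}$.

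Given the jumps, the pieces are independent and their laws are invariant under permutations of the vertices. A connecting step is a loop with probability $1/n$. Two steps that touch no common piece have the same edge with probability at most $1/N$. There are at most $2q$ pairs of steps that touch a common piece without both lying inside it. In such a pair, one of the steps has an end in a piece not touched by the other, so the two edges coincide with probability at most $2/n$. Hence the outcome is good with conditional probability at least $1-5q/n-q^2/N=1-o(1)$. It follows that $p\mu^{-q-1}\bE Y_i\ge(1-o(1))u_{q+1}$.
\end{proof}

\section{Growth rate of cumulants}

\begin{theorem}\label{T2}
Assume (\ref{lim}), fix $k\ge1$, and let $Q=o(n)$. If $k\ge2$, assume also that $Q\to\infty$. Then, with $\Lambda$ given by (\ref{lam}),
$$
\Cum\big(Y^{(q_1)},\dots,Y^{(q_k)}\big)=n\,c^{1-k}\,\Lambda^Q\,\e^{o(Q)} .
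$$
\end{theorem}

\begin{proof}
By Lemma \ref{L1}, it is enough to estimate $Z$. Note that $\Lambda=c$ unless $Q>\e Lc^2$. Therefore $\log(\Lambda/c)=o(Q)$. Also $\tau=o(Q)$.

{\it Upper bound.} Fix $\delta>0$. By (\ref{f}), $\mu=(1+\delta)\Lambda$ is admissible for large $n$. In a connected family, the supports of the linking knots form a connected hypergraph on $\{1,\dots,k\}$. We can select at most $k-1$ of these knots whose supports $S_a$ still form such a hypergraph, and then $\sum_a(|S_a|-1)\ge k-1$. By (\ref{X}), the sum over the selected knots is $O(Q^{k^2}(nc)^{1-k})$; for $k=1$ this factor is absent. The sum over the remaining knots is at most $\e^{O(\tau)}$. So (\ref{master}) gives
$$
Z\le p^{-k}\mu^{Q+k}(nc)^{1-k}\e^{o(Q)}\le nc^{1-k}\Lambda^Q(1+\delta)^{2Q}\e^{o(Q)},
$$
and $\delta$ is arbitrary.

{\it Lower bound.} We use only families in which all walks have the same first step. There are $n(n-1)^{Q-k+1}$ of them, and each has at most $Q-k+1$ edges. Thus $Z\ge n((n-1)p)^{Q-k+1}$, which settles the case $\Lambda=c$.

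Now let $\lambda>c$ and $\Delta=\lfloor Q/L\rfloor$, so that $c^2\le \Delta\le Q/2$. It suffices to prove that $Z\ge n\lambda^Q\e^{o(Q)}$.

Suppose first that $L=2\log(c+Q/c)$. A given vertex has degree $\Delta$ with probability
$$
\binom{n-1}\Delta p^\Delta(1-p)^{n-1-\Delta}\ge(c/Q)^\Delta\e^{-2c}\ge\e^{-Q/2-2c}.
$$
In that case at least $\Delta^{Q/2-k}$ of our families start at this vertex and return to it after every second step. Summing over the vertex, we get
$$
Z\ge n\,\e^{-Q/2-2c}\Delta^{Q/2-k}=n\lambda^Q\e^{o(Q)}.
$$

Suppose next that $L=\log(1/p)$, and put $a=\lfloor\sqrt\Delta\rfloor$. A given set of $a$ vertices spans a clique with probability at least $p^{\Delta/2}\ge\e^{-Q/2}$. This clique contains at least $(a-1)^{Q-k}$ of our families. Taking $\lfloor n/a\rfloor$ disjoint sets, we obtain the same bound. Theorem \ref{T2} is proved.
\end{proof}

Let $\sP$ be the probability law that gives a $q$-step walk with trace $H$ the weight $p^{|H|}/\bE Y^{(q)}$, and let $\sE$ be the corresponding expectation. Call an edge of the trace {\it plain} if each of its ends is visited exactly once. A plain edge is adjacent to at most two other edges of the trace.

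\begin{lemma}\label{L6}
Let $q=o(n)$ and $\limsup\lambda(q)/c<1$. Then the number $g$ of plain edges satisfies $g/q\to1$ in $\sP$-probability.
\end{lemma}

\begin{proof}
Let $v\le q+1$ be the number of vertices of the walk. Fix $\gamma>0$, put $n'=\lceil(1-\gamma)n\rceil$, and let $Y'$ be the number of $q$-step walks in $G(n',p)$. Passing from $n$ to $n'$ changes $\lambda(q)$ by a factor $1+o(1)$. So, for small $\gamma$, Theorem \ref{T2} with $k=1$ gives
$$
\bE Y'/\bE Y^{(q)}=(1-\gamma)^{q+1}\e^{o(q)} .
$$
On the other hand, by symmetry and Jensen's inequality,
$$
\frac{\bE Y'}{\bE Y^{(q)}}=\sE\prod_{i=0}^{v-1}\frac{n'-i}{n-i}\ge\big(1-\gamma-o(1)\big)^{\sE v}.
$$
Hence $\sE(q+1-v)=o(q)$. The walk spends at most $2(q+1-v)$ instants at vertices visited more than once, and each instant touches at most two steps. Therefore $q-4(q+1-v)\le g\le q$.
\end{proof}

\section{Tree-type diagrams with long non-regular chains}

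In this section $k\ge2$, and we write $T=(2/(nc))^{k-1}d(q_1,\dots,q_k)$.

\begin{theorem}\label{T3}
Assume (\ref{lim}), fix $k\ge2$, and suppose that
$$
Q^2=o(nc),\qquad\limsup\frac{Q}{2\e\,c^2\log c}<1 .
$$
Then
$$
\Cum\left(\frac{Y^{(q_1)}}{\bE Y^{(q_1)}},\dots,\frac{Y^{(q_k)}}{\bE Y^{(q_k)}}\right)
=(1+o(1))\left(\frac2{nc}\right)^{k-1}(Q-k+1)^{k-2}\prod_{i=1}^kq_i .
$$
\end{theorem}

The lengths $q_i$ need not be of the same order. For the proof, define the {\it overlap} of a family by $\omega=\sum_i|H_i|-|H|$. A connected family has $\omega\ge k-1$. We write
$$
\frac{Z}{\prod_i\bE Y_i}=W'+W'',
$$
where $W'$ comes from the families with $\omega=k-1$ and $W''$ from those with $\omega\ge k$. By Lemma \ref{L1}, the cumulant in Theorem \ref{T3} equals $(1+O(p))(W'+W'')$. If the $k$ walks are drawn independently, each from the law $\sP$ for its own length, then
\begin{equation}\label{W}
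W'=p^{1-k}\,\sP(\text{connected},\ \omega=k-1),\qquad
W''=\sE\big[p^{-\omega};\ \text{connected},\ \omega\ge k\big].
\end{equation}

\subsection{Contribution of tree-type diagrams}

\begin{lemma}\label{L7}
If $Q=o(n)$ and $\limsup\lambda(q_i)/c<1$ for every $i$, then $W'=(1+o(1))T$.
\end{lemma}

\begin{proof}
We condition on the walks up to relabeling of the vertices. The traces are then images of fixed graphs under independent uniform permutations of $\{1,\dots,n\}$. Let the $i$-th graph have $l_i\le q_i$ edges, of which $g_i$ are plain. Identify its edges, in any order, with those of a chain of $l_i$ edges.

Coincidences between the images partition the edges of the chains into $\sum l_i-\omega$ classes. The bipartite multigraph of this partition has $k+\sum l_i-\omega$ vertices and $\sum l_i$ links. So the partition is a tree-type diagram exactly when the family is connected and $\omega=k-1$.

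Fix a tree-type diagram. Order its chains so that each one after the first is glued to the preceding chains along exactly one of its edges. Placing the graphs in this order, we see that all prescribed coincidences occur with probability $N^{1-k}$. Hence the conditional probability of the event in the first formula of (\ref{W}) is at most
$$
d(l_1,\dots,l_k)N^{1-k}\le d(q_1,\dots,q_k)N^{1-k}.
$$

For the lower bound, let all $g_i\ge1$, and keep only the $d(g_1,\dots,g_k)$ diagrams in which all glued edges are plain. Suppose that a graph has just been attached along a plain edge. Its remaining vertices are placed uniformly, and at most two of its edges are adjacent to the attached one. So another of its edges falls on a previously placed edge with probability at most
$$
\frac{2Q}{n-2}+Q^2\binom{n-2}2^{-1}=o(1).
$$
Each of these diagrams is therefore the exact partition with probability $(1-o(1))N^{1-k}$.

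We have $Q-k+1\ge Q/k$. So (\ref{d}) and Lemma \ref{L6} show that $d(g_1,\dots,g_k)/d(q_1,\dots,q_k)\to1$ in probability. It remains to note that $pN\sim nc/2$.
\end{proof}

\subsection{Contribution of the other diagrams}

\begin{proof}[Proof of Theorem \ref{T3}]
We first check that $\limsup\lambda(Q)/c<1$. If $Q\le c^2$, then $\lambda/c\le(\e L)^{-1/2}\to0$. If $Q>c^2$, then $1/p\ge Q^2/c^2>c^2$ for large $n$. In this case $L\ge2\log c$, and $\lambda^2/c^2\le Q/(2\e c^2\log c)$.

Thus Lemmas \ref{L5} and \ref{L7} apply, and we only have to prove that $W''=o(T)$. We use (\ref{master}) with the value of $\mu$ from Lemma \ref{L5}. Its prefactor is at most $(1+o(1))\prod_i\bE Y_i$. The knots that are not linking contribute a factor at most $\e^{O(\tau)}=1+o(1)$.

Let the linking knots of a connected family have supports $S_1,\dots,S_j$, total lengths $m_a$ and numbers of edges $l_a$. Put $\sigma=\sum_a(|S_a|-1)$. Then $\sigma\ge k-1$ and $j\le\sigma$. Every edge shared by two walks belongs to a linking knot, so
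$$
\omega\le\sum_a(m_a-l_a).
$$
If all these knots are minimal, the right-hand side equals $\sigma$. Consequently, $\omega\ge k$ implies that either $\sigma\ge k$, or $\sigma=k-1$ and some linking knot is not minimal.

The supports cover $\{1,\dots,k\}$, and $\sum_a|S_a|\le2\sigma$. By (\ref{X}), for some constant $C$,
\begin{equation}\label{sig}
\prod_{a=1}^jX_{S_a}\le C^\sigma q_1\cdots q_k\,\frac{Q^{2\sigma-k}}{(nc)^\sigma}
=C^\sigma\,\tau^{\sigma-k+1}\,\frac{q_1\cdots q_k\,Q^{k-2}}{(nc)^{k-1}}.
\end{equation}
The last fraction is $O(T)$. There are at most $2^{k\sigma}$ sequences of supports with a given $\sigma$. Since $\tau\to0$, the terms with $\sigma\ge k$ add up to $O(\tau T)$.

For $\sigma=k-1$ there are boundedly many sequences. One factor in (\ref{sig}) is now restricted to non-minimal knots, which multiplies the bound by $o(1)$. Hence $W''=o(T)$. Theorem \ref{T3} is proved.
\end{proof}

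\subsection{Regular chains and the central limit theorem}

\begin{proof}[Proof of Theorem \ref{T1}]
Part (a) is a special case of Theorem \ref{T3}.

(b) Let $kq\ge Q_1:=(1+\varepsilon)2\e c^2\log c$. By monotonicity,
$$
\lambda(kq)^2\ge\frac{Q_1}{2\e\log(c+Q_1/c)}=(1+\varepsilon-o(1))c^2 .
$$
The rest of the argument uses only the inequality $\liminf\lambda(kq)/c>1$. It implies that $q\to\infty$. Since $\lambda(kq)\sim\sqrt k\,\lambda(q)$, it also implies that $\liminf\Lambda(kq)/\Lambda(q)>1$. We apply Theorem \ref{T2} to the cumulant and to the mean:
$$
\Cum_k\left(\frac{Y^{(q)}}{\bE Y^{(q)}}\right)=(nc)^{1-k}\left(\frac{\Lambda(kq)}{\Lambda(q)}\right)^{kq}\e^{o(q)}.
$$
As $d(q,\dots,q)$ is a polynomial in $q$, this proves (b).

(c) Passing to a subsequence, we may assume that $\lambda(kq)/c$ has a limit in $[0,\infty]$. If the limit exceeds $1$, the proof of (b) applies. Otherwise $\limsup\lambda(q)/c\le k^{-1/2}<1$. Then $W'=(1+o(1))T$ by Lemma \ref{L7}, and $\sP(|H_i|\ge q/2)\to1$ by Lemma \ref{L6}. Note also that $q\to\infty$.

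To bound $W''$ from below, put $y_i=|H_1\cap H_i|$ and $z=1/p-1$, and let $\chi_i$ be the indicator of $|H_i|\ge q/2$. We have $\omega\ge y_2+\dots+y_k$. If $y_2\ge2$ and all other $y_i\ge1$, the family is connected and $\omega\ge k$. Using $p^{-y}\ge z^2\binom y2$ and $p^{-y}\ge zy$ in (\ref{W}), we get
$$
W''\ge z^k\,\sE\Big[\chi_1\chi_2\binom{y_2}2y_3\cdots y_k\Big].
$$
Given $H_1$, the other traces are independent. On the event $\chi_1=1$, the conditional mean of $y_i$ is $|H_1|\,\sE|H_i|/N\ge q^2/(4N)$ for large $n$. Next, let $F$ run over all pairs of edges of the complete graph. By the Cauchy--Schwarz inequality,
$$
\sE\Big[\chi_1\chi_2\binom{y_2}2\Big]=\sum_F\sP(F\subset H_1,\ \chi_1=1)^2
\ge\binom N2^{-1}\Big(\sE\Big[\chi_1\binom{|H_1|}2\Big]\Big)^2\ge\delta_1\frac{q^4}{N^2}
$$
with a constant $\delta_1>0$. Since $zq^2/N$ is of order $\tau$ and $T=O(\tau^{k-1})$, it follows that $W''\ge\delta_2\tau T$ with a constant $\delta_2>0$. Thus $R_n\ge(1-o(1))(1+\delta_2\tau)$, which proves (c).

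The last assertion follows by applying (a), (b) and (c) to subsequences. Theorem \ref{T1} is proved.
\end{proof}

\begin{corollary}
Assume (\ref{lim}), let $q=o(n)$, and put $\tilde Y=(Y^{(q)}-\bE Y^{(q)})/\sqrt{\Var Y^{(q)}}$.
\begin{itemize}
\item[(i)] If $q^2=o(nc)$ and $\limsup q/(\e c^2\log c)<1$, then $\tilde Y$ converges in distribution to the standard normal law.
\item[(ii)] If $q/\log n\to\infty$ and $\liminf q/(\e c^2\log c)>1$, then $\tilde Y\to0$ in probability.
\end{itemize}
For $\sqrt{\log n}\le c\le n^{1/3}/\log n$, the first condition in each of (i) and (ii) follows from the second.
\end{corollary}

\begin{proof}
(i) Apply Theorem \ref{T3} with $k=2$ to the pairs of lengths $(q,q)$, $(q,1)$ and $(1,1)$. It shows that the correlation of $Y^{(q)}$ and $Y^{(1)}$ tends to $1$. So their standardized versions differ by $o(1)$ in mean square. The variable $Y^{(1)}/2$ is binomial, and its variance tends to infinity.

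(ii) By Theorem \ref{T1}(b), $\Var Y^{(q)}/(\bE Y^{(q)})^2\ge\e^{\delta q}/(nc)\to\infty$. Since $Y^{(q)}\ge0$, we have $\bE|\tilde Y|\le2\,\bE Y^{(q)}/\sqrt{\Var Y^{(q)}}\to0$.
\end{proof}

Part (ii) does not exclude a normal limit with another centering and scaling.

\section{Appendix. Renewal equation and the mean number of walks}

Let $q\ge2$, $q^2=o(nc)$ and $\limsup q/(2\e c^2\log c)<1$. Take $k=1$ in Section 2, and let $\mu$ be the positive solution of
$$
\mu=c+\sum_{m=2}^qf_m\mu^{-m}.
$$
As in the proof of Theorem \ref{T3}, we have $\limsup\lambda/c<1$. Lemma \ref{L5} bounds $\bE Y^{(q)}$ from below by $(1-o(1))p^{-1}\mu^{q+1}$. Inequality (\ref{master}) bounds it from above by $p^{-1}\mu^{q+1}\e^{O(\tau)}$. Since $\mu\sim c$, we obtain $\bE Y^{(q)}\sim n\mu^q$.

A $1$-cluster of length two is a step followed by its reversal, so $f_2=c^2(1-1/n)$. By (\ref{theta}) with $a=3$, the terms with $m\ge3$ in the equation for $\mu$ add up to $O(c^{-1/2})$. Therefore $\mu=c+1+o(1)$ and
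$$
\bE Y^{(q)}=nc^q\exp\big\{(1+o(1))\,q/c+o(1)\big\}.
$$
Under the assumptions of Theorem \ref{T1}(a), the mean in (\ref{tree}) can thus be replaced by $nc^q$ if and only if $q=o(c)$. Between the scales $c$ and $c^2\log c$, repeated steps change the mean by a large factor, but within the range of Theorem \ref{T1}(a) they leave the normalized cumulants asymptotically unchanged.

\end{document}
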